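\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, natbib}
\usepackage[margin=.75in]{geometry}

\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Ghat}{\widehat{\mathbb{G}}_n}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Validity of the bootstrap for the restricted score test\\ using a leave-one-block-out argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for function-valued parameters are commonly calibrated by attaching random multipliers to estimated influence functions. The main theorem of Hudson, Carone and Shojaie (2021) justifies this practice for their restricted score test. Its proof relies on the conditional multiplier central limit theorem for Donsker classes, which is itself a special case of the result and accounts for most of its difficulty. Here, we prove the full theorem directly. Leaving out one block of the sample and applying the Cauchy--Schwarz inequality turns a probability bound for an empirical process into a bound on its mean. The resulting estimate controls nuisance estimation and discretization together. No symmetrization, maximal inequality or prior result on multiplier processes is needed.
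\end{abstract}

\section{Introduction}

In many nonparametric testing problems, the test statistic behaves under the null hypothesis like a norm of a Gaussian process with unknown covariance. The restricted score test of \cite{hudson2021} is an example. Its critical values are obtained by a multiplier bootstrap in which the influence functions are evaluated at an estimate of a nuisance parameter. Theorem 1 of that paper, its main theoretical result, states that this bootstrap recovers the correct Gaussian limit.

Results of this kind are usually derived from the conditional multiplier central limit theorem, which treats the case of a known nuisance and goes back to \cite{ledoux1988} and \cite{gine1990}. \cite{hudson2021} invoke it twice, in the form of Theorem 2.9.6 of \cite{vw1996}, and combine it with a result on empirical processes indexed by estimated functions \citep[see also][]{vw2007}. Recent analyses of related procedures rely on the same theorem \citep[e.g.,][]{pournaderi2026, wang2026}. Such a reduction can be made brief, but it leaves the principal difficulty inside the cited result.

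The difficulty is that a Donsker condition controls the empirical process in probability, whereas multiplier inequalities require control in mean. In \cite{vw1996}, the passage from one to the other uses symmetrization, L\'evy's inequality, a weak second moment bound for the envelope, and the Hoffmann-J{\o}rgensen inequality. \cite{han2019} give a sharper multiplier inequality, but take this passage as given when deriving the multiplier central limit theorem. The treatment closest to ours is that of \citet[Chapter 10]{ledoux1991} for separable Banach spaces, where moment bounds are obtained by combining blocking with symmetrization and L\'evy's inequality.

Here, we retain the idea of blocking and replace the other tools by the second moment of a binomial count. Together with the classical representation of a multiplier through its level sets, this gives a short and complete proof of the theorem, including the case of a known nuisance. The only property of Donsker classes that we use is their standard characterization by asymptotic equicontinuity.

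In Section~\ref{sec:overview}, we fix notation and explain the strategy. We state two bounds in Section~\ref{sec:bounds} and the theorem in Section~\ref{sec:limit}, and we compare the argument with existing ones in Section~\ref{sec:disc}. Part I of the Supplementary Material lists the textbook facts used, and Part II contains all proofs.

\section{Overview of the proposed argument}\label{sec:overview}

\subsection{Preliminaries}\label{sec:prelim}

The observations $Z_1,Z_2,\ldots$ are independent with distribution $P_0$ on $\mathcal{Z}$. The multipliers $\xi_1,\xi_2,\ldots$ are independent and identically distributed with mean zero and variance one, and are independent of the observations. As is customary, all these variables are coordinates on a product probability space. We write $\pr^*$ and $E^*$ for outer probability and outer expectation, and $E_\xi$ for integration over the multipliers with the data held fixed. We also write $P_0g:=\int g\,dP_0$ and $\|a\|_T:=\sup_{t\in T}|a(t)|$. For a finite set $I$ of indices, define
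\[
S_I(g):=\sum_{i\in I}\{g(Z_i)-P_0g\}\ ,\qquad
\G_k:=k^{-1/2}S_{\{1,\ldots,k\}}\ ,\qquad
\M_n(g):=n^{-1/2}\sum_{i=1}^n\xi_i\,g(Z_i)\ .
\]
The tails of the multipliers will enter through
\[
\|\xi\|_{2,1}:=\int_0^\infty p(t)^{1/2}\,dt\ ,\qquad p(t):=\pr(|\xi_1|>t)\ .
\]
By Markov's inequality, $\|\xi\|_{2,1}$ is finite whenever $E|\xi_1|^{2+\omega}<\infty$ for some $\omega>0$.

Let $\mathcal{H}$ be a set of directions, and let $f_n=f_n(Z_1,\ldots,Z_n)$ estimate a nuisance parameter $f_0$ in a normed space $(\mathcal{F},\|\cdot\|_{\mathcal{F}})$. We denote by $\phi_{f,h}$ the influence function for direction $h$ and nuisance value $f$, written $\phi_{f,\theta_*}(\cdot\,;h)$ by \cite{hudson2021}, and set $\phi_h:=\phi_{f_0,h}$. Throughout, $P_0\phi_h=0$ and $\{\phi_h:h\in\mathcal{H}\}$ is $P_0$-Donsker, so that $h\mapsto\G_k(\phi_h)$ converges weakly in $\ell^\infty(\mathcal{H})$ to a tight mean-zero Gaussian process $\G$ with covariance $(h,h')\mapsto P_0(\phi_h\phi_{h'})$. This is also the setting of the original theorem: these conditions enter there through the definition of $\G$, and the original proof uses them.

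The bootstrap process is $\Ghat(h):=\M_n(\phi_{f_n,h})$, regarded, as in the original statement, as an element of $\ell^\infty(\mathcal{H})$. Let $\mathcal{B}$ be the set of $1$-Lipschitz maps $b:\ell^\infty(\mathcal{H})\to[-1,1]$. Conditional weak convergence of $\Ghat$ to $\G$ in outer probability means that
\[
D_n:=\sup_{b\in\mathcal{B}}\big|E_\xi\,b(\Ghat)-E\,b(\G)\big|
\]
tends to zero in outer probability.

\subsection{General proof strategy}

Suppose first that the multipliers are random signs and that $P_0g=0$. Then $n^{1/2}\M_n(g)$ is the difference of two ordinary sums, taken over subsamples chosen independently of the data. For general multipliers, set $I_\pm(t):=\{i\le n:\pm\xi_i>t\}$. Since $\xi_i=\int_0^\infty\{\one(\xi_i>t)-\one(-\xi_i>t)\}\,dt$, we have for any integrable $g$ that
\begin{equation}\label{eq:layer}
n^{1/2}\M_n(g)=\int_0^\infty\big\{S_{I_+(t)}(g)-S_{I_-(t)}(g)\big\}\,dt+P_0g\sum_{i=1}^n\xi_i\ .
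\end{equation}
To show that $\M_n$ is uniformly small over a class $\mathcal{G}$ of nearly centered functions, it thus suffices to bound $E^*\|S_I\|_{\mathcal{G}}$ for subsamples of every size. We apply this observation once, to the class of differences $\phi_{f,h}-\phi_{\pi(h)}$, where $f$ is near $f_0$ and $\pi$ rounds $h$ to a finite set of directions. What remains is a central limit theorem in finite dimensions.

\section{Control of the multiplier process}\label{sec:bounds}

\subsection{Expected size of subsample sums}

Let $\mathcal{G}$ be any class of $P_0$-integrable functions. We consider the condition that, for some $\epsilon>0$ and integer $k_0\geq1$,
\begin{equation}\label{eq:quartile}
\pr^*\big(\|\G_k\|_{\mathcal{G}}>\epsilon\big)\le\tfrac14\qquad\text{for all }k\ge k_0\ .
\end{equation}
This constrains only one quantile, and only in large samples. Nevertheless, it bounds the mean at every sample size.

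\begin{lemma}\label{lem:mean}
If \eqref{eq:quartile} holds, then $E^*\|S_I\|_{\mathcal{G}}\le 6\epsilon|I|^{1/2}+2\epsilon k_0^{1/2}$ for every finite set $I$.
\end{lemma}

The reason is that a large sum over one block can only be cancelled by the rest of the sample, which is independent of that block and is usually small. Since the total is also usually small, large blocks must be rare. Independence is used in a similar way in the proof of Ottaviani's inequality, and our count of large blocks is an instance of the second moment method \citep{chung1952}. Other comparisons between partial and total sums that do not assume symmetry are given by \cite{montgomery1993}.

\subsection{Extension to randomly weighted sums}

Inserting Lemma~\ref{lem:mean} into \eqref{eq:layer} gives the only estimate we need for the multiplier process.

\begin{lemma}\label{lem:mult}
If \eqref{eq:quartile} holds, $\sup_{g\in\mathcal{G}}|P_0g|\le\epsilon$ and $\|\xi\|_{2,1}<\infty$, then
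\[
\limsup_{n\to\infty}E^*\|\M_n\|_{\mathcal{G}}\le\big(1+12\|\xi\|_{2,1}\big)\,\epsilon\ .
\]
\end{lemma}

Integration over level sets is the idea behind the classical multiplier inequality \citep{gine1984, ledoux1986} and its refinement by \cite{han2019}. We apply it to the sums $S_I$ themselves, without introducing auxiliary random signs.

\section{Limiting distribution of the bootstrap process}\label{sec:limit}

We can now state the result, in the setting of Section~\ref{sec:prelim}. For $\delta>0$, let
\[
\Phi_\delta:=\{\phi_{f,h}-\phi_h:\ h\in\mathcal{H},\ f\in\mathcal{F},\ \|f-f_0\|_{\mathcal{F}}<\delta\}\ .
\]

\begin{theorem}\label{thm:main}
Suppose that $E|\xi_1|^{2+\omega}<\infty$ for some $\omega>0$ or, more generally, that $\|\xi\|_{2,1}<\infty$. Suppose also that
\begin{enumerate}
\item[(i)] $\Phi_\delta$ is $P_0$-Donsker for some $\delta>0$;
\item[(ii)] $\|f_n-f_0\|_{\mathcal{F}}\to0$ in outer probability;
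\item[(iii)] $\sup_{h\in\mathcal{H}}P_0(\phi_{f,h}-\phi_h)^2\to0$ as $\|f-f_0\|_{\mathcal{F}}\to0$.
\end{enumerate}
Then $E^*D_n\to0$. In particular, $\Ghat$ converges weakly to $\G$ in $\ell^\infty(\mathcal{H})$, conditionally on $Z_1,\ldots,Z_n$, in outer probability.
\end{theorem}

This contains Theorem 1 of \cite{hudson2021}. The estimator $f_n$ may use the full sample and converge arbitrarily slowly, the estimated influence functions need not be centered, and the multipliers need not be symmetric. No supremum is assumed to be measurable. The original statement also requires a finite envelope for $\Phi_\delta$, which we do not use. The weaker tail condition on the multipliers is the familiar one of \cite{ledoux1986}, and we claim no novelty for it.

\section{Discussion}\label{sec:disc}

We have derived the validity of the bootstrap for the restricted score test from asymptotic equicontinuity and the finite-dimensional central limit theorem. The simplification has two sources.

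The first is Lemma~\ref{lem:mean}. In the numbering of \cite{vw1996}, the conditional multiplier central limit theorem rests on the multiplier inequality (Lemma 2.9.1) and on equicontinuity in mean (Lemma 2.3.11). These require symmetrization for means and for probabilities (Lemmas 2.3.6 and 2.3.7), a tail bound for the envelope (Lemma 2.3.9), and the inequalities of L\'evy and Hoffmann-J{\o}rgensen (Appendix A.1). Here, the single display \eqref{eq:key} below takes the place of all these supporting results. Moreover, because Lemma~\ref{lem:mean} covers small subsamples too, the largest multipliers need no separate treatment through an envelope.

The second is that we compare $\Ghat$ directly with a finite-dimensional process. The original proof compares it with the multiplier process at $f_0$, and then compares the centered difference with an empirical process. Neither comparison is needed here. Our last step, which combines a finite net with Lindeberg's theorem, is the usual one \citep[Lemma 2.9.5 and Theorem 2.9.6]{vw1996}, and we write it out in full.

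\section*{Supplementary material}

\subsection*{PART I: Standard facts used in the proofs}

\noindent\textbf{(F1) Donsker classes} \citep[Example 1.5.10 and Section 2.1.2]{vw1996}. Let $\rho(g,g')$ be the standard deviation of $g(Z_1)-g'(Z_1)$. A $P_0$-Donsker class is totally bounded under $\rho$, and almost every path of its Gaussian limit is uniformly $\rho$-continuous. Moreover, with $g$ and $g'$ ranging over the class, for each $\epsilon>0$,
\[
\lim_{\eta\downarrow0}\ \limsup_{k\to\infty}\ \pr^*\Big\{\sup_{\rho(g,g')<\eta}|\G_k(g-g')|>\epsilon\Big\}=0\ .
\]

\noindent\textbf{(F2) Measurable covers} \citep[Section 1.2]{vw1996}. Every map $T$ from a probability space to $[0,\infty]$ has a measurable majorant $T^*$ that is almost surely no larger than any other. It satisfies $E^*T=ET^*$ and $\pr^*(T>t)=\pr(T^*>t)$. If $T$ depends on only some coordinates of a product space, then $T^*$ may be computed on the product of those coordinates.

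\medskip
\noindent\textbf{(F3) Lindeberg's theorem} (\citealp[Proposition 2.27]{vdv1998}; \citealp[Theorem 11.3.3]{dudley2002}). For each $n$, let $Y_{n1},\ldots,Y_{nn}$ be independent mean-zero vectors in $\mathbb{R}^d$. Suppose that $\sum_i E(Y_{ni}Y_{ni}^\top)\to\Sigma$ and that $\sum_iE\{|Y_{ni}|^2\one(|Y_{ni}|>c)\}\to0$ for each $c>0$. Then the law of $\sum_iY_{ni}$ tends to $N(0,\Sigma)$ in bounded Lipschitz distance, that is, uniformly over $1$-Lipschitz test functions $\mathbb{R}^d\to[-1,1]$.

\subsection*{PART II: Proof of lemmas and theorem}

In the first two proofs, we write $U_I:=\|S_I\|_{\mathcal{G}}^*$, with $U_\emptyset=0$, and $U_k:=U_{\{1,\ldots,k\}}$. By (F2), we may take $U_I$ to be a function of $(Z_i)_{i\in I}$ whose law depends only on $|I|$. In particular, disjoint sets give independent variables. By the triangle inequality and minimality of the cover, $U_I\le U_J+U_{J\setminus I}$ almost surely whenever $I\subseteq J$.

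\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:mean}.}\\
Fix $k\ge1$ and an integer $r\ge1+(k_0/k)^{1/2}$. Divide $J:=\{1,\ldots,r^2k\}$ into $r^2$ blocks of size $k$, and set $t:=\epsilon|J|^{1/2}=\epsilon rk^{1/2}$. For each block $I$, we have $|J\setminus I|\ge(r-1)^2k\ge k_0$. Hence, by \eqref{eq:quartile}, each of $U_J$ and $U_{J\setminus I}$ exceeds $t$ with probability at most $1/4$.

The number $N$ of blocks with $U_I>2t$ is binomial with mean $\lambda:=r^2\,\pr(U_k>2t)$, so $EN^2\le\lambda+\lambda^2$. The events $\{U_I>2t\}$ and $\{U_{J\setminus I}\le t\}$ are independent, and together they force $U_J>t$ almost surely. Summing over blocks and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
\tfrac34\lambda\ \le\ \sum_I\pr\big(U_I>2t,\ U_{J\setminus I}\le t\big)\ \le\ E\{N\,\one(U_J>t)\}\ \le\ \tfrac12(\lambda+\lambda^2)^{1/2}.
\end{equation}
Squaring yields $5\lambda^2\le4\lambda$. Thus $\lambda\le1$, that is, $\pr(U_k>2\epsilon rk^{1/2})\le r^{-2}$.

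This bound covers all but at most $2+(k_0/k)^{1/2}$ of the integers $r\geq0$, and those it covers are at least $2$. Therefore
\[
\frac{EU_k}{2\epsilon k^{1/2}}\ \le\ \sum_{r\ge0}\pr\big(U_k>2\epsilon rk^{1/2}\big)\ \le\ 2+(k_0/k)^{1/2}+\sum_{r\ge2}r^{-2}\ \le\ 3+(k_0/k)^{1/2},
\]
which is the claim. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:mult}.}\\
By \eqref{eq:layer},
\[
n^{1/2}\|\M_n\|_{\mathcal{G}}\ \le\ \int_0^\infty\big\{U_{I_+(t)}+U_{I_-(t)}\big\}\,dt+\epsilon\,\Big|\sum_{i=1}^n\xi_i\Big|\ .
\]
The integrand is jointly measurable because $U_{I_\pm(t)}$ is the finite sum $\sum_{I\subseteq\{1,\ldots,n\}}\one\{I_\pm(t)=I\}\,U_I$. The sets $I_\pm(t)$ are independent of the data, and Jensen's inequality gives
\[
\pr\{I_\pm(t)\neq\emptyset\}\ \le\ E\big\{|I_\pm(t)|^{1/2}\big\}\ \le\ \{np(t)\}^{1/2}.
\]
Conditioning on the multipliers and applying Lemma~\ref{lem:mean} when $I_\pm(t)$ is nonempty, we find that
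\[
E\,U_{I_\pm(t)}\ \le\ 6\epsilon\{np(t)\}^{1/2}+2\epsilon k_0^{1/2}\min\big[1,\{np(t)\}^{1/2}\big]\ .
\]
Since $E|\sum_{i\le n}\xi_i|\le n^{1/2}$, Tonelli's theorem now gives
\[
E^*\|\M_n\|_{\mathcal{G}}\ \le\ \big(1+12\|\xi\|_{2,1}\big)\,\epsilon+4\epsilon k_0^{1/2}\int_0^\infty\min\big\{n^{-1/2},p(t)^{1/2}\big\}\,dt\ .
\]
The last integral tends to zero by dominated convergence. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}\\
Fix $\epsilon>0$. We first construct the class to which Lemma~\ref{lem:mult} will be applied. By (F1), a sufficiently fine net of $\{\phi_h:h\in\mathcal{H}\}$ gives a map $\pi:\mathcal{H}\to\mathcal{H}$ with finite range $\{h_1,\ldots,h_d\}$ such that
\begin{equation}\label{eq:net}
E\min\big(2,\|\G-\G\circ\pi\|_{\mathcal{H}}\big)\le\epsilon\ ,\qquad
\limsup_{k\to\infty}\pr^*\Big\{\sup_{h\in\mathcal{H}}|\G_k(\phi_h-\phi_{\pi(h)})|>\tfrac\epsilon2\Big\}<\tfrac18\ .
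\end{equation}
The Donsker class $\Phi_\delta$ contains the zero function, and (iii) says that $\sup_{g\in\Phi_\gamma}P_0g^2\to0$ as $\gamma\downarrow0$. Thus (F1), with $g'=0$, gives $\gamma\in(0,\delta]$ such that
\begin{equation}\label{eq:ball}
\sup_{g\in\Phi_\gamma}|P_0g|\le\epsilon\ ,\qquad
\limsup_{k\to\infty}\pr^*\big(\|\G_k\|_{\Phi_\gamma}>\tfrac\epsilon2\big)<\tfrac18\ .
\end{equation}
Let $\mathcal{G}:=\{\phi_{f,h}-\phi_{\pi(h)}:h\in\mathcal{H},\ \|f-f_0\|_{\mathcal{F}}<\gamma\}$. Each member of $\mathcal{G}$ is the sum of an element of $\Phi_\gamma$ and a mean-zero function $\phi_h-\phi_{\pi(h)}$. By \eqref{eq:net} and \eqref{eq:ball}, $\mathcal{G}$ satisfies the conditions of Lemma~\ref{lem:mult} for some $k_0$.

Set $W_n(h):=\M_n(\phi_{\pi(h)})$. Whenever $\|f_n-f_0\|_{\mathcal{F}}<\gamma$, we have $\|\Ghat-W_n\|_{\mathcal{H}}\le\|\M_n\|_{\mathcal{G}}$. Hence, for every $b\in\mathcal{B}$,
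\begin{equation}\label{eq:remainder}
\big|b(\Ghat)-b(W_n)\big|\ \le\ R_n:=\|\M_n\|_{\mathcal{G}}^*+2\,\{\one(\|f_n-f_0\|_{\mathcal{F}}\ge\gamma)\}^*\ .
\end{equation}
By Lemma~\ref{lem:mult} and (ii), $\limsup_nER_n\le(1+12\|\xi\|_{2,1})\,\epsilon$.

We next consider $W_n$. Let $V_i:=(\phi_{h_1}(Z_i),\ldots,\phi_{h_d}(Z_i))^\top$ and $\Sigma:=E(V_1V_1^\top)$. For almost every data sequence, the strong law gives $n^{-1}\sum_{i\le n}V_iV_i^\top\to\Sigma$. This implies $|V_n|^2/n\to0$, and so $m_n:=n^{-1/2}\max_{i\le n}|V_i|\to0$. With such a sequence held fixed, the vectors $Y_{ni}:=n^{-1/2}\xi_iV_i$ satisfy the conditions of (F3), since
\[
\sum_{i=1}^nE_\xi\big\{|Y_{ni}|^2\one(|Y_{ni}|>c)\big\}\ \le\ \Big(\frac1n\sum_{i=1}^n|V_i|^2\Big)\,E_\xi\big\{\xi_1^2\,\one(m_n|\xi_1|>c)\big\}\longrightarrow0\ .
\]
The bounded Lipschitz distance $\beta_n$ between the conditional law of $\sum_iY_{ni}$ and $N(0,\Sigma)$ therefore tends to zero almost surely. It is a continuous function of $(V_1,\ldots,V_n)$ bounded by $2$, so $E\beta_n\to0$.

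Finally, $W_n$ and $\G\circ\pi$ are the images of $\sum_iY_{ni}$ and of $(\G(h_1),\ldots,\G(h_d))^\top\sim N(0,\Sigma)$ under the same $1$-Lipschitz map from $\mathbb{R}^d$ to $\ell^\infty(\mathcal{H})$. Passing from $\Ghat$ to $W_n$, then to $\G\circ\pi$, and then to $\G$, we obtain
\[
D_n\ \le\ E_\xi R_n+\beta_n+\epsilon\ .
\]
The right-hand side is measurable, and Tonelli's theorem gives $\limsup_nE^*D_n\le(2+12\|\xi\|_{2,1})\,\epsilon$. Since $\epsilon$ was arbitrary, $E^*D_n\to0$, and convergence in outer probability follows from Markov's inequality. \hfill$\square$

\medskip
Some definitions of conditional weak convergence also require $\Ghat$ to be asymptotically measurable. This follows from \eqref{eq:remainder} as well: because $b(W_n)$ is measurable, the outer and inner expectations of $b(\Ghat)$ differ by at most $2ER_n$, whose limit superior can be made arbitrarily small.

\end{document}
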